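# A Lower Bound for Joint Estimation and Variable Selection in the Partial Linear Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Zhu estimate the coefficients, select the variables and fit the link of a partial linear single-index model by minimizing one penalized least squares criterion. Their oracle property treats the link as a spline with fixed knots. We ask what any penalty can achieve when the link has Hölder smoothness $r\ge1$ and the conditional mean of a candidate covariate has smoothness $s<1/2$. The penalty may be nonconvex and nonseparable, and may depend on all the data except that covariate. In a Gaussian submodel, we show that a minimizer with overall error $\rho_n\ge n^{-r/(2r+1)}$ cannot uniformly estimate a linear coefficient, or select it with the correct sign, at any scale $n^{-1/2}\lesssim\delta_n\ll(n\rho_n^2)^{-(r+s)}$. When the index is known, piecewise polynomials attain this boundary, with the SCAD penalty for selection. The lower bound also holds for every prior that does not depend on the candidate covariate, and for an index coefficient if $r\ge2$ and the fitted link has two bounded derivatives.

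**Keywords** lower bound; oracle property; SCAD penalty; semiparametric model; undersmoothing

**2000 MR Subject Classification** 62G08; 62G20

## 1 Introduction

The partial linear single-index model is

$$Y=X^\top\beta+\eta(Z^\top\gamma)+\varepsilon, \tag{1}$$

where the link $\eta$ is unknown and the coefficients $\beta,\gamma$ may be sparse. Building on [15], Wang and Zhu [14] minimized a sum of squares with a spline penalty on $\eta$ and the SCAD penalty of [6] on the coefficients. The attraction of their method is that a single minimization delivers the link, the active variables and their coefficients. Their theory takes $\eta$ to be a spline with fixed knots, so that all three tasks are parametric. For a general smooth link, one may hope that more knots or a better penalty would again perform all three tasks optimally.

Particular estimators are known to have difficulty here. [9] showed that the partial smoothing spline may have to undersmooth the link in order to estimate a linear coefficient at the root-$n$ rate. [12] and [4] reduced the bias by changing the estimator. [5] bounded the bias of series estimators by a product of two approximation errors. [8] determined when undersmoothing or oversmoothing is necessary for several wavelet estimators of a related functional. [2] studied semiparametric bias under Gaussian process priors.

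Fewer results cover all procedures of a given form. [3] obtained a barrier for convex penalties in high-dimensional linear regression. The closest work to ours is [1], which showed that a rate-optimal function estimator cannot be plugged into all bounded linear functionals at the root-$n$ rate. [10] developed the Bayesian consequences and gave an example in which independent priors fail in the partial linear model. The plug-in argument does not settle our question, because a joint minimizer sees the covariate. Its link estimate might therefore adapt to the one functional that matters.

We show that no penalty chosen without the candidate covariate produces this adaptation. Let the link have smoothness $r\ge1$, and let the conditional mean of the covariate have smoothness $s\in[0,1]$. For a linear coefficient and a known index, in the Gaussian submodel of Section 2, the best coefficient rate of a joint fit with overall error $\rho_n$ is

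$$\psi_n=n^{-1/2}+(n\rho_n^2)^{-(r+s)},\qquad n^{-r/(2r+1)}\le\rho_n\to0. \tag{2}$$

Thus one minimization can be rate-optimal for both the link and the coefficient if and only if $s\ge1/2$. Two successive fits are rate-optimal for every $s$, so the obstruction is not a lack of information. The upper bound in (2) is essentially that of [5]. Our contribution is the lower bound over all such penalties, together with its versions for selection, priors and index coefficients.

Section 2 describes the procedures. Section 3 proves the lower bounds, including versions for a fixed distribution and for data-driven tuning. Section 4 shows that (2) is attained, and Section 5 concludes.

## 2 Model and Method

### 2.1 Two Submodels

We observe independent copies $(U_i,W_i,Y_i)$, $1\le i\le n$, of $(U,W,Y)$. The candidate covariate is $W=m(U)+V$. It enters either the linear part or the index:

$$Y=\theta W+\eta(U)+\varepsilon, \tag{L}$$

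$$Y=\eta(U+\theta W)+\varepsilon. \tag{I}$$

Both are special cases of (1). In (I), $\theta$ is the unconstrained index parameter $\omega$ of [14], and the normalizing factor of $\gamma$ is absorbed into the link. We write $\theta_P,\eta_P$ for the true values under a distribution $P$.

Put $\langle x,z\rangle_n=n^{-1}\sum_i x_iz_i$ and $\|x\|_n^2=\langle x,x\rangle_n$. In these expressions a function stands for its values at $U_1,\dots,U_n$, and vectors are multiplied coordinatewise. Let $\iota(u)=u$. The Hölder norm of order $t$ is $\|\cdot\|_{C^t}$, with the usual $C^t$ norm for integer $t\ge0$. The events considered below are assumed measurable.

### 2.2 Estimation and Variable Selection Procedure

Let $\mu_i(\theta,g;w)$ be $\theta w_i+g(U_i)$ in (L) and $g(U_i+\theta w_i)$ in (I). Define

$$\ell(\theta,g;w)=\tfrac12\|Y-\mu(\theta,g;w)\|_n^2,\qquad Q(\theta,g)=\ell(\theta,g;W)+H(\theta,g). \tag{3}$$

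A *penalty* is any function $H$ with values in $(-\infty,\infty]$. It may depend on $n$ and on $(U_i,Y_i)_{i\le n}$, but not on $(W_i)_{i\le n}$.

The theorems of [14] concern local minimizers, so we do not insist on global ones. Put

$$\mathcal N_P(c)=\{(\theta,g):|\theta-\theta_P|\le c,\ \|g-\eta_P\|_n\le c\}.$$

Given an accuracy $\rho_n$, call $(\hat\theta,\hat g)$ a *joint minimizer* if $Q(\hat\theta,\hat g)$ is finite and is at most every value of $Q$ on $\mathcal N_P(2\rho_n)$. A global minimizer with finite criterion qualifies.

### 2.3 Practical Scope

Infinite values of $H$ impose constraints. Hence (3) includes regression splines, penalized splines, free knots, wavelet penalties, shape constraints and neural network sieves, combined with any selection penalty. In (L) it also includes knots at sample quantiles of $U$.

Tuning by GCV or BIC makes the penalty depend on $W$. We treat such tuning separately, for (L), in Theorem 4. In (I), knots that move with the sample quantiles of the fitted index also depend on $W$, and these are not covered.

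## 3 Asymptotic Theory and Lower Bounds

We use the following assumptions.

**Assumption 1.** The variables $U,V,\varepsilon$ are independent, $U$ is uniform on $[0,1]$, and $V,\varepsilon$ are standard normal. The exponents $r\ge1$ and $s\in[0,1]$ are fixed.

**Assumption 2.** $\rho_n\ge n^{-r/(2r+1)}$, $\liminf\sqrt n\,\delta_n>0$, and $\delta_n=o\{(n\rho_n^2)^{-(r+s)}\}$.

**Assumption 3** (for (I) only). We have $r\ge2$, and $\mathcal N_P(c)$ is restricted to links $g$ that are twice continuously differentiable on $[-1,2]$ with $|g'|,|g''|\le M$ there. The constant $M\ge1$ is arbitrary.

Let $\mathcal P$ be the class of distributions satisfying Assumption 1 with $|\theta|\le1$, $\|\eta-\iota\|_{C^r}\le1/2$ and $\|m\|_{C^s}\le1/2$. All its links are increasing. Assumption 2 can hold only when $s<1/2$, and it is preserved when $\rho_n$ and $\delta_n$ are enlarged by constant factors. We now drop their subscripts.

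We construct two samples with the same $U$ and $Y$. The covariate is irrelevant in the first and has coefficient $\delta$ in the second. Nevertheless, near the truth, the sum of squares favors a positive coefficient more strongly in the first. Random bumps shared by two nuisance functions are a standard device; see [11]. Here we use them to couple two criteria.

Choose $L\to\infty$ slowly, and put

$$K=\lceil Ln\rho^2\rceil,\qquad a=K^{-r}/L,\qquad b=K^{-s}/L.$$

By Assumption 2, we can arrange that $\delta=o(ab)$. Since $(n\rho^2)^{-r}\le\rho$, we then have

$$\sqrt n\,ab\to\infty,\quad \delta=o(ab),\quad a=o(\rho),\quad \rho\sqrt{n/K}\to0,\quad n^{1/(2r+1)}\le K=o(\sqrt n). \tag{4}$$

In particular, $\rho=o(n^{-1/4})$.

Fix a nonzero $C^\infty$ function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$, and let $c_0=\frac13\int\varphi^2$. Put $\varphi_k(u)=\varphi(Ku-k+1)$. Identify $z\in[-1,1]^K$ with the function $z(u)=\sum_kz_k\varphi_k(u)$, which satisfies $\|z\|_{C^t}\le C_tK^t$.

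Draw $\zeta,\xi$ uniformly from $[-1,1]^K$, the $U_i$ uniformly from $[0,1]$, and the $V_i,e_i$ from $N(0,1)$, all independently. Set

$$y_i=a\zeta(U_i)+e_i,\qquad Y_i=U_i+y_i.$$

The bumps have disjoint supports. Hence, given the vectors $(U,y)$, the $\zeta_k$ are independent. Their conditional distribution functions $F_k$ are continuous and strictly increasing on $[-1,1]$. Define

$$\tilde\zeta_k=F_k^{-1}\{(1+\xi_k)/2\},\qquad V_i'=\sqrt{1-\delta^2}\,V_i+\delta e_i,$$

$$W_i^0=b\tilde\zeta(U_i)+V_i,\qquad W_i^1=b\xi(U_i)+V_i'.$$

Finally, let $h=a\zeta-\delta b\xi$. Let $P^0$ and $P^1$ be the random distributions whose parameters $(\theta,\eta,m)$ are

$$(0,\ \iota+a\tilde\zeta,\ b\tilde\zeta)\qquad\text{and}\qquad(\delta,\ \iota+h,\ b\xi).$$

For both of them, uniformly in the random draws,

$$|\theta|+\|\eta-\iota\|_{C^r}+\|m\|_{C^s}=O(1/L). \tag{5}$$

Thus both belong to $\mathcal P$ for large $n$.

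**Lemma 1.** *Suppose Assumptions 1–3 hold. Given $P^0$, the data $(U,W^0,Y)$ are a sample of size $n$ from $P^0$. Given $P^1$, the law of $(U,W^1,Y)$ is within $o(1)$ in total variation of that of a sample from $P^1$, uniformly in $P^1$.*

*Proof.* The vector $\xi$ is independent of $(U,y)$, so $(\tilde\zeta,U,y)$ has the same law as $(\zeta,U,y)$. Therefore $\tilde e=y-a\tilde\zeta(U)$ is a standard normal vector independent of $(\tilde\zeta,U)$. Since $V$ is independent of all these variables, the first claim follows in both models.

For the second claim, put $e'=e-\delta V'$. Its coordinates are independent $N(0,1-\delta^2)$ variables, and it is independent of $(\zeta,\xi,U,V')$. Also $V'$ is standard normal and independent of $(\zeta,\xi,U)$, and

$$Y_i=U_i+\delta W_i^1+h(U_i)+e_i'.$$

In (L), only the error variance differs from that under $P^1$. The Kullback–Leibler divergence between the two sample laws is $O(n\delta^4)=o(1)$. In (I), the divergence has the additional term

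$$\frac n2E\big[\{h(U_1+\delta W_1^1)-h(U_1)\}^2\mid\zeta,\xi\big]\le Cn\delta^2a^2K^2\le CnK^{2-4r}\le CK^{3-2r}\to0.$$

Pinsker's inequality completes the proof. □

The next lemma shows that the main part of $W^0-W^1$ is a short vector that is well aligned with the response.

**Lemma 2.** *Under Assumptions 1 and 2, the vector $d=b\{\tilde\zeta(U)-\xi(U)\}$ satisfies*

$$\|d\|_n=O_p\big(ab\sqrt{n/K}\big), \tag{6}$$

$$\sup_{0\le x\le1}\Big|\frac1n\sum_id_iy_i1\{U_i\le x\}-c_0abx\Big|=o_p(ab). \tag{7}$$

*Proof.* Let $n_k$ count the $U_i$ in $((k-1)/K,k/K]$. Let $t_k$ be the total variation distance between the law of $\zeta_k$ given $(U,y)$ and the uniform law. Then

$$|\tilde\zeta_k-\xi_k|=2\big|(1+\tilde\zeta_k)/2-F_k(\tilde\zeta_k)\big|\le2t_k.$$

Given $U$, the mutual information between $\zeta_k$ and $y$ is at most the mean divergence of the responses in cell $k$ from standard normal noise. This equals $\frac12a^2E\zeta_k^2\sum_i\varphi_k(U_i)^2$, which is at most $a^2n_k/6$. Pinsker's inequality gives $E(t_k^2\mid U)\le a^2n_k/12$. Consequently

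$$E\|d\|_n^2\le\frac{a^2b^2}{3n}\sum_kEn_k^2\le\frac{a^2b^2}{3}\Big(1+\frac nK\Big),$$

which proves (6).

For (7), write

$$d_iy_i=ab\,\tilde\zeta(U_i)^2-ab\,\xi(U_i)\zeta(U_i)+b\tilde\zeta(U_i)\tilde e_i-b\xi(U_i)e_i.$$

After ordering the $U_i$, Kolmogorov's maximal inequality bounds the contribution of each noise term by $O_p(b/\sqrt n)=o_p(ab)$, uniformly in $x$.

For fixed $x$, the law of large numbers over the cells gives $\int_0^x\tilde\zeta^2\to c_0x$ and $\int_0^x\xi\zeta\to0$ in probability. Each of $\tilde\zeta$ and $(\xi,\zeta)$ is independent of $U$, so the corresponding sample averages differ from these integrals by $O_p(n^{-1/2})$. Their summands are bounded by one, so the Glivenko–Cantelli theorem makes the convergence uniform in $x$. □

Let $\mathcal B=\{(\theta,g):|\theta|\le2\rho,\ \|g-\iota\|_n\le2\rho\}$, with the restriction of Assumption 3 in (I). Define

$$G(\theta,g)=\ell(\theta,g;W^1)-\ell(\theta,g;W^0).$$

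**Lemma 3.** *Under Assumptions 1–3, $G(\theta,g)=c_0ab\,\theta\{1+o_p(1)\}$, where the $o_p(1)$ term is uniform on $\mathcal B$.*

*Proof.* Put $D=W^0-W^1=d+V-V'$. We have $\|V-V'\|_n=O_p(\delta)$, so (6) also holds for $D$.

For $0\le\tau\le1$, let $w^\tau=W^1+\tau D$ and $\mu^\tau=\mu(\theta,g;w^\tau)$. In (L), set $v^\tau=v=1$. In (I), set $v_i^\tau=g'(U_i+\theta w_i^\tau)$ and $v=g'$. Write $\bar w_i=|W_i^0|+|W_i^1|$. Since $\rho\max_i\bar w_i=o_p(1)$, all arguments of $g$ lie in $[-1,2]$ with probability tending to one. Differentiation in $\tau$ then gives

$$G(\theta,g)=\theta\int_0^1\langle D,v^\tau(Y-\mu^\tau)\rangle_n\,d\tau. \tag{8}$$

Taking $M=1$ in (L), we have on $\mathcal B$

$$|v_i^\tau|\le M,\qquad|v_i^\tau-v(U_i)|\le2M\rho\bar w_i,$$

$$|Y_i-\mu_i^\tau-y_i|\le|g(U_i)-U_i|+2M\rho\bar w_i.$$

Both $\bar w_i$ and $y_i$ have bounded fourth moments. Hence $\|v^\tau(Y-\mu^\tau)-vy\|_n=O_p(\rho)$, uniformly. By the Cauchy–Schwarz inequality and (4), the integrand in (8) is

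$$\langle d,vy\rangle_n+O_p(\delta)+O_p\big(ab\rho\sqrt{n/K}\big)=\langle d,vy\rangle_n+o_p(ab).$$

Since $|v(1)|+\int_0^1|v'|\le2M$, integration by parts and (7) give

$$\langle d,vy\rangle_n=c_0ab\int_0^1v+o_p(ab),$$

again uniformly. In (L), the integral is one. In (I), it is $g(1)-g(0)$. There $g-\iota$ is $(M+1)$-Lipschitz and $\|g-\iota\|_n\le2\rho\to0$. The Glivenko–Cantelli theorem therefore gives $\sup_{[0,1]}|g-\iota|=o_p(1)$ uniformly on $\mathcal B$, and the integral is $1+o_p(1)$. □

We can now state the main result. Let $S_P$ denote either of the target sets

$$S_P^{\rm sel}=\{(\theta,g)\in\mathcal N_P(\rho):\operatorname{sgn}\theta=\operatorname{sgn}\theta_P\},$$

$$S_P^{\rm est}=\{(\theta,g)\in\mathcal N_P(\rho):|\theta-\theta_P|\le\delta/4\},$$

where $\operatorname{sgn}0=0$. Put $\mathcal P_\delta=\{P\in\mathcal P:\theta_P\in\{0,\delta\}\}$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. In either model and for either target set,*

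$$\limsup_{n\to\infty}\ \sup_H\ \inf_{P\in\mathcal P_\delta}P(S_P\text{ contains a joint minimizer})\le\tfrac12,$$

*where $H$ ranges over all penalties that do not depend on $W$.*

*Proof.* Write $S_j=S_{P^j}$ for $j=0,1$. The two true coefficients differ by $\delta$, and the two true links differ by at most $3a$. By (4), for large $n$ both target sets lie in $\mathcal B$, and $S_j\subset\mathcal N_{P^{1-j}}(2\rho)$.

Let $E_n$ be the event that the $o_p(1)$ term in Lemma 3 is at most $1/3$ in absolute value throughout $\mathcal B$. Its probability tends to one, and it does not involve $H$. On $E_n$,

$$G(p_0)<G(p_1)\qquad\text{for all }p_0\in S_0,\ p_1\in S_1. \tag{9}$$

Indeed, for selection, $G(p_0)=0<G(p_1)$. For estimation, $G(p_0)\le c_0ab\delta/3$ and $G(p_1)\ge c_0ab\delta/2$.

Let $Q^j$ be the criterion for the sample $(U,W^j,Y)$. The two samples have the same penalty. If each $S_j$ contained a joint minimizer $p_j$ of $Q^j$, then

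$$Q^0(p_0)\le Q^0(p_1),\qquad Q^1(p_1)\le Q^1(p_0).$$

We add these inequalities, as in monotone comparative statics [13]. The penalties are finite and cancel, leaving $G(p_1)\le G(p_0)$. This contradicts (9).

The two success events are thus disjoint on $E_n$, and their probabilities sum to at most $1+o(1)$. By Lemma 1, each probability is, up to $o(1)$, an average of success probabilities over members of $\mathcal P_\delta$. One of these averages is at most $1/2+o(1)$. □

Theorem 1 says that a joint fit of accuracy $\rho$ does no better than a coin toss, in the worst case, at selecting a coefficient of size $\delta$. Replacing minimization by integration does not help.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $\Pi_n$ be any prior on $(\theta,g)$, possibly depending on $(U,Y)$ but not on $W$. Let $\hat\Pi_n$ be the posterior, proportional to $e^{-n\ell}d\Pi_n$. In either model and for either target set,*

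$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_\delta}P\{\hat\Pi_n(S_P)>1/2\}\le\tfrac12.$$

*Proof.* The posteriors for the two samples satisfy $d\hat\Pi^1/d\hat\Pi^0\propto e^{-nG}$. On $E_n$, (9) gives

$$\hat\Pi^1(S_1)\hat\Pi^0(S_0)\le\hat\Pi^1(S_0)\hat\Pi^0(S_1).$$

The sets $S_0,S_1$ are disjoint. If both factors on the left exceeded $1/2$, both factors on the right would be below $1/2$, which is impossible. We conclude as in Theorem 1. □

The oracle property is a statement about one fixed distribution, whereas the unfavorable distributions above change with $n$. A category argument, in the tradition of [7], removes this difference. Let $\mathbb B$ be the completion of $\mathbb R\times C^\infty[0,1]\times C^\infty[0,1]$ in the norm $|\theta|+\|\eta\|_{C^r}+\|m\|_{C^s}$.

**Theorem 3.** *In (L), suppose Assumptions 1 and 2 hold. Let the penalty depend on the data only through $U$, and let the estimator $(\hat\theta,\hat g)$ be a global minimizer of (3) with finite criterion. Then the set of $(\theta,\eta,m)\in\mathbb B$ at which*

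$$\hat\theta-\theta=O_p(\delta_n)\qquad\text{and}\qquad\|\hat g-\eta\|_n=O_p(\rho_n)$$

*is meagre. In particular, its complement is dense.*

*Proof.* Let $A_j$ be the set of triples for which

$$P(|\hat\theta-\theta|\le j\delta_n,\ \|\hat g-\eta\|_n\le j\rho_n)\ge3/4\qquad\text{for every }n\ge j.$$

The set in the theorem lies in $\bigcup_jA_j$. For fixed $n$, convergence in $\mathbb B$ implies convergence of the sample law in total variation. The event above is a closed condition on $(\theta,\eta)$, so Fatou's lemma shows that $A_j$ is closed.

Suppose $A_j$ contains a ball. We may take its center $(\theta^*,\eta^*,m^*)$ to be smooth. Transform a sample with parameters $(\theta,\eta,m)$ by

$$W^*=W+m^*(U),\qquad Y^*=Y-U+\theta^*W^*+\eta^*(U).$$

The new parameters are

$$(\theta^*+\theta,\quad\eta^*+\eta-\iota-\theta m^*,\quad m^*+m).$$

They lie in the ball for large $n$ whenever (5) holds. Apply the estimator to the transformed sample, and put

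$$\check\theta=\hat\theta-\theta^*,\qquad\check g=\iota+\hat g-\eta^*+\check\theta m^*.$$

This change of parameters preserves the residuals. Hence $(\check\theta,\check g)$ minimizes a criterion of the form (3) for the original sample. With probability at least $3/4$, for large $n$,

$$|\check\theta-\theta|\le j\delta_n,\qquad\|\check g-\eta\|_n\le j(1+\|m^*\|_\infty)\rho_n.$$

Now apply Theorem 1 with $4j\delta_n$ and $j(1+\|m^*\|_\infty)\rho_n$. Its proof uses only distributions satisfying (5), so we obtain a contradiction. Each $A_j$ is therefore nowhere dense, and Baire's theorem gives the last claim. □

Unrestricted dependence of the penalty on $W$ must be excluded, because such a penalty could force the fit to equal any given estimator. For penalties of the separable form used in [14], however, we can allow an arbitrary tuning rule on a grid.

**Theorem 4.** *In (L), suppose Assumptions 1 and 2 hold, and fix $\theta_0\in[-1,1]$. Let $J_1,\dots,J_N$ be penalties on $g$ that depend on the data only through $U$, with $\log N\le n\delta^2$. Using all the data, choose an index $j$ and a real function $q$ that is $\delta$-Lipschitz on $[\theta_0-2\delta,\theta_0+2\delta]$. Put $H(\theta,g)=J_j(g)+q(\theta)$. Then*

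$$\inf_{P\in\mathcal P:\,\theta_P=\theta_0}P\big(\mathcal N_P(\rho)\text{ contains a joint minimizer with }|\hat\theta-\theta_0|\le\delta\big)\to0.$$

*Proof.* Replacing $Y$ by $Y-\theta_0W$, we may assume $\theta_0=0$. We may also assume $q(0)=0$. Use the sample $(U,W^0,Y)$, and fix $(U,y)$. Define

$$\mathcal C=\{g:\|g-\iota\|_n\le3\rho/2\},\qquad T(w,g)=\langle w,Y-g\rangle_n,$$

$$R_j(g)=\tfrac12\|Y-g\|_n^2+J_j(g),\qquad R_j^*=\inf_{\mathcal C}R_j.$$

For a covariate vector $w$, the criterion is

$$R_j(g)-\theta T(w,g)+\tfrac12\theta^2\|w\|_n^2+q(\theta). \tag{10}$$

Call $w$ *$j$-good* if $\|w\|_n^2\le2$ and, for some permitted $q$, the minimum of (10) on $[-2\delta,2\delta]\times\mathcal C$ is finite and is attained at a point $(\hat\theta,\hat g)$ with $|\hat\theta|\le\delta$. By (4), apart from an event of vanishing probability, the event in the theorem implies that $W^0$ is $j$-good for some $j$.

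For a $j$-good vector, comparison with $(\hat\theta\pm\delta,\hat g)$ gives $|T(w,\hat g)|\le4\delta$. The minimum of (10) is therefore at least $R_j(\hat g)-5\delta^2$. Comparison with $\theta=0$ shows that it is at most $R_j^*$. Thus $R_j^*$ is finite, $R_j(\hat g)\le R_j^*+5\delta^2$, and the minimum is at least $R_j^*-5\delta^2$.

For each $j$ that has a good vector, choose one and call its fitted link $g_j$. This choice depends only on $(U,y)$. For any $j$-good $w$, evaluation of (10) at $(\pm\delta,g_j)$ gives

$$R_j^*-5\delta^2\le R_j^*+7\delta^2-\delta|T(w,g_j)|.$$

Hence $|T(w,g_j)|\le12\delta$.

Write $W^0=d+W^\circ$, where $W^\circ=b\xi(U)+V$. By Lemma 2 and (4), $\inf_{g\in\mathcal C}T(d,g)\ge c_0ab/2$ with probability tending to one. On that event, for large $n$, $W^0$ can be $j$-good only if

$$|T(W^\circ,g_j)|\ge c_0ab/3. \tag{11}$$

The pair $(\xi,V)$ is independent of $(U,y)$. Given $(U,y)$, the variable $T(W^\circ,g_j)$ is therefore centered and sub-Gaussian, with variance proxy at most

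$$\sigma_n^2=\sup_{g\in\mathcal C}\Big\{b^2\sum_k\langle\varphi_k,Y-g\rangle_n^2+\frac1n\|Y-g\|_n^2\Big\}.$$

Here $Y-g=e+f$ with $\|f\|_n\le2\rho$, and $E\sum_k\langle\varphi_k,e\rangle_n^2\le1/n$. Chebyshev's inequality and $K^2=o(n)$ give $\max_kn_k\le2n/K$ with probability tending to one. On that event, Bessel's inequality gives $\sum_k\langle\varphi_k,f\rangle_n^2\le8\rho^2/K\le8/n$. Thus $\sigma_n^2=O_p(1/n)$.

The conditional probability that (11) holds for some $j$ is at most

$$2N\exp\{-c_0^2a^2b^2/(18\sigma_n^2)\}.$$

This tends to zero in probability, because $\log(2N)=o(na^2b^2)$. Averaging over $(U,y)$ and applying Lemma 1 completes the proof. □

The SCAD penalty with $\lambda\to0$ is eventually constant near a fixed nonzero coefficient, so it meets the condition on $q$ there. At zero it is $\lambda$-Lipschitz. Hence, in the worst case, an accurate joint fit with $\lambda\le\delta_n$ fails to remove an irrelevant variable. The condition $\sqrt n\lambda\to\infty$, which suffices in the fixed-knot setting of [14], no longer suffices.

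## 4 Attaining the Bound

Let $\mathcal S_K$ be the space of piecewise polynomials of degree at most $\lfloor r\rfloor$ on $K$ equal cells. Let $p_\lambda$ be the SCAD penalty with shape parameter $3.7$. Take $H(\theta,g)=p_\lambda(|\theta|)$ for $g\in\mathcal S_K$, and $H=\infty$ otherwise. The bias calculation below follows [5].

**Theorem 5.** *In (L), suppose Assumption 1 holds and $n^{-r/(2r+1)}\le\rho_n\to0$. Take $K=\lceil n\rho_n^2\rceil$, and let $\psi_n$ be as in (2).*

*(a) If $\lambda=0$, the global minimizer satisfies $\hat\theta-\theta=O_p(\psi_n)$ and $\|\hat g-\eta\|_n=O_p(\rho_n)$, uniformly on $\mathcal P$.*

*(b) If $\lambda/\psi_n\to\infty$, the same rates hold and $P(\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta)\to1$, uniformly over members of $\mathcal P$ with $\theta=0$ or $|\theta|\ge4\lambda$.*

*Proof.* Let $A$ be the empirical projection onto $\mathcal S_K$, and write $x^\perp=x-Ax$. Taylor's theorem gives $\|\eta^\perp\|_n=O(K^{-r})$ and $\|m^\perp\|_n=O(K^{-s})$. The rank of $A$ is $O(K)=o(n)$, so $B=\|W^\perp\|_n^2$ satisfies $1-o_p(1)\le B=O_p(1)$.

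The unpenalized coefficient $\tilde\theta=\langle W^\perp,Y\rangle_n/B$ obeys

$$B(\tilde\theta-\theta)=\langle m^\perp,\eta^\perp\rangle_n+\langle V,\eta^\perp\rangle_n+\langle W^\perp,\varepsilon\rangle_n=O_p(K^{-(r+s)}+n^{-1/2}). \tag{12}$$

For any coefficient $\hat\theta$, the fitted link $\hat g=A(Y-\hat\theta W)$ satisfies

$$\|\hat g-\eta\|_n=O_p\big(K^{-r}+\sqrt{K/n}+|\hat\theta-\theta|\big). \tag{13}$$

Since $K^{-r}\le\rho_n$ and $\psi_n\le2\rho_n$, this proves (a).

Up to a constant, the profile criterion is $B(t-\tilde\theta)^2/2+p_\lambda(|t|)$. It is strictly convex when $B>1/2.7$. Its minimizer is then zero if $B|\tilde\theta|\le\lambda$, and is $\tilde\theta$ if $|\tilde\theta|\ge3.7\lambda$. By (12), $\hat\theta=\tilde\theta\,1\{\theta\ne0\}$ with probability tending to one, which proves (b). □

Two fits avoid the trade-off. First estimate $\theta$ with $K\asymp n^{1/(2r+2s)}$, and then refit the link with $K\asymp n^{1/(2r+1)}$. Equations (12) and (13) give both optimal rates. Table 1 illustrates the difference.

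**Table 1.** Rates in (L) for $r=2$ and $s=0$

| Procedure | Link error | Coefficient error |
|---|---|---|
| Best joint fit with a rate-optimal link | $n^{-2/5}$ | $n^{-2/5}$ |
| Best joint fit with a root-$n$ coefficient | $n^{-3/8}$ | $n^{-1/2}$ |
| Two successive fits | $n^{-2/5}$ | $n^{-1/2}$ |

**Remark.** The selection bound in (I) is also not caused by a lack of information. Let $r\ge2$, $\theta\to0$ and $K\asymp n^{1/(2r)}$. The mean value theorem gives $Y_i=\eta(U_i)+\theta c_iW_i+\varepsilon_i$, where $c_i$ is within $O(K^{-1}+|\theta W_i|)$ of a cellwise constant $\bar c_i\ge1/2$. Multiplication by $\bar c$ commutes with $A$, so $\langle W^\perp,\bar cW\rangle_n\ge B/2$. Hence $\tilde\theta=\theta\{\kappa_n+o_p(1)\}+O_p(n^{-1/2})$ with $\kappa_n\ge1/2$. Thresholding $\tilde\theta$ therefore separates $\theta=0$ from $\theta=\delta_n$ whenever $n^{-1/2}\ll\delta_n\to0$.

## 5 Conclusion

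When the conditional mean of a covariate has smoothness below $1/2$, no penalty or prior chosen without that covariate gives both a rate-optimal link and a root-$n$ linear coefficient from one joint fit, uniformly over our Gaussian submodel. For penalties, formula (2) gives the exact trade-off when the index is known. The failure also occurs at generic fixed distributions for penalties depending only on $U$, and under grid tuning for the separable penalties of Theorem 4.

For an index coefficient we have proved the lower bound only, under Assumption 3. We do not know whether it is attained over the whole range of $\rho_n$, or whether the derivative bounds on the fitted link can be removed.

## References

[1] Bickel, P.J., Ritov, Y. Nonparametric estimators which can be "plugged-in". *The Annals of Statistics*, 31: 1033–1053 (2003)

[2] Castillo, I. Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A*, 74: 194–221 (2012)

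[3] Celentano, M., Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics*, 50: 170–196 (2022)

[4] Chen, H., Shiau, J.H. A two-stage spline smoothing method for partially linear models. *Journal of Statistical Planning and Inference*, 27: 187–201 (1991)

[5] Donald, S.G., Newey, W.K. Series estimation of semilinear models. *Journal of Multivariate Analysis*, 50: 30–40 (1994)

[6] Fan, J., Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96: 1348–1360 (2001)

[7] Freedman, D.A. On the asymptotic behavior of Bayes estimates in the discrete case II. *The Annals of Mathematical Statistics*, 36: 454–456 (1965)

[8] McGrath, S., Mukherjee, R. Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857

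[9] Rice, J. Convergence rates for partially splined models. *Statistics & Probability Letters*, 4: 203–208 (1986)

[10] Ritov, Y., Bickel, P.J., Gamst, A.C., Kleijn, B.J.K. The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statistical Science*, 29: 619–639 (2014)

[11] Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3: 1305–1321 (2009)

[12] Speckman, P. Kernel smoothing in partial linear models. *Journal of the Royal Statistical Society, Series B*, 50: 413–436 (1988)

[13] Topkis, D.M. Minimizing a submodular function on a lattice. *Operations Research*, 26: 305–321 (1978)

[14] Wang, W., Zhu, Z.Y. Variable selection for the partial linear single-index model. *Acta Mathematicae Applicatae Sinica, English Series*, 33: 373–388 (2017)

[15] Yu, Y., Ruppert, D. Penalized spline estimation for partially linear single-index models. *Journal of the American Statistical Association*, 97: 1042–1054 (2002)
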